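# A Short Proof of the Exact Representation of Some Second-Order Cone Constrained Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Jin, Tian, Deng, Fang and Xing gave an exact conic representation of the problem of minimizing a quadratic function over a nonempty set of the form $\|x\|\le \ell(x,y)$, $a_4\le \ell(x,y)\le a_5$, where $\ell$ is affine and $0\le a_4<a_5\le+\infty$. They treated finite and infinite $a_5$ separately, each by a long case analysis of extreme points. In this paper, both cases are derived from one elementary rank-one decomposition, obtained from a plane rotation and the connectedness of an interval. The dual representation follows up to a closure, which can be removed under strict feasibility. We also show that the published dual formula for finite $a_5$ lacks one term, and we prove it with that term restored.

**Keywords** Linear conic program · Semidefinite program · Second-order cone · Rank-one decomposition

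## 1 Introduction

Given a nonempty set $\mathcal F\subseteq\mathbb R^n$ defined by linear and quadratic constraints, and a symmetric matrix $M_0$ of order $n+1$, consider the problem

$$
\inf\ \{\hat w^TM_0\hat w \mid w\in\mathcal F\},\qquad \hat w\triangleq\begin{bmatrix}1\\ w\end{bmatrix}. \tag{QCQP}
$$

For a few domains $\mathcal F$, this problem is equivalent, for every $M_0$, to a conic program of polynomial size with linear, second-order cone and semidefinite constraints. Sturm and Zhang [11] proved this for one convex quadratic inequality together with one linear inequality. Argue, Kılınç-Karzan and Wang [1] later recovered the ball with one cut from a general theory of rank-one generated cones. Ye and Zhang [12] handled an ellipsoid with a complementary pair of linear constraints. Burer and Anstreicher [5] handled a ball with two parallel cuts, and Burer and Yang [6] a ball with cuts that do not intersect inside it. More recently, Burer [4] gave an exact representation for a second-order cone with two complementary linear constraints, and Kılınç-Karzan and Sun [8] studied the extreme rays of a related cone.

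This paper concerns the two main theorems of Jin, Tian, Deng, Fang and Xing [7]. Write $\ell(x,y)=a_1+a_2^Tx+a_3^Ty$ for $(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$. The theorems cover the following domains, assumed nonempty:

- $\mathcal F=\{(x,y)\mid \|x\|\le\ell(x,y),\ a_4\le \ell(x,y)\}$ with $a_4\ge0$;
- $\mathcal F=\{(x,y)\mid \|x\|\le\ell(x,y),\ a_4\le\ell(x,y)\le a_5\}$ with $0\le a_4<a_5$.

Both theorems are stated in terms of two cones from [11]. Let $\mathcal S^d$ and $\mathcal S^d_+$ denote the symmetric and the positive semidefinite matrices of order $d$, and let $M\bullet U=\operatorname{tr}(MU)$. The cones are

$$
\mathcal D_{\mathcal F}\triangleq\{M\in\mathcal S^{n+1}\mid \hat w^TM\hat w\ge0\ \ \forall w\in\mathcal F\},\qquad
\mathcal D^*_{\mathcal F}\triangleq\operatorname{cl}\operatorname{cone}\{\hat w\hat w^T\mid w\in\mathcal F\},
$$

where "cone" denotes the convex conic hull. With $e_1$ the first unit vector, the associated linear conic programs are

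$$
\inf\ \{M_0\bullet U\mid U_{11}=1,\ U\in\mathcal D^*_{\mathcal F}\} \tag{LCoP}
$$

and

$$
\sup\ \{\sigma\in\mathbb R\mid M_0-\sigma e_1e_1^T\in\mathcal D_{\mathcal F}\}. \tag{LCoD}
$$

The difficulty is to show that every matrix satisfying a short list of conic constraints belongs to $\mathcal D^*_{\mathcal F}$. For each domain, the proof in [7] divides the extreme points into five cases, some with further subcases. It uses the arrow-matrix form of the second-order cone, Pataki's rank bound [9] and lengthy identities.

We decompose an arbitrary feasible matrix directly. The matrix is split into two parts along a one-parameter path, so that the two linear constraints are respected everywhere on the path. The first part satisfies the quadratic constraint at one end, and the second part satisfies it at the other end. Continuity then gives a point where both parts satisfy it. This is Lemma 3, which uses no extreme points, no rank bound and no property of the second-order cone. The same argument serves both domains.

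Several ingredients are borrowed. Lemma 2 is a weak form of the decomposition of Sturm and Zhang [11, Proposition 3], and its proof by sign vectors comes from the proof of the S-lemma in Ben-Tal and Nemirovski [2]. Plane rotations of factors, and the use of the vector $Ub$ attached to a linear constraint $b^Tz\ge 0$, go back to [11, 12]. Placing two vectors with an acute angle in a quadrant is the classical argument for complete positivity in rank two [3]. To our knowledge, the path in Lemma 3 and the lemma itself are new.

One assertion of [7] needs a correction. For the second domain, the printed description of $\mathcal D_{\mathcal F}$ omits one multiplier and is false in general (Remark 3). We prove the corrected description. All other assertions of the two theorems are proved as stated.

Section 2 contains the notation and the decomposition lemmas. Section 3 proves the representation, and Section 4 concludes.

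## 2 Notations and Properties

Let $\mathcal{SOC}(m)\triangleq\{(x_0,x)\in\mathbb R\times\mathbb R^m\mid\|x\|\le x_0\}$, and let $K^*$ denote the dual cone of $K$. We use two standard facts about cones. First, $\mathbb R_+$, $\mathcal{SOC}(m)$ and $\mathcal S^d_+$ are self-dual. Second, $K^{**}=\operatorname{cl}K$ for every nonempty convex cone $K$ in a Euclidean space [10, Section 14].

### 2.1 Properties of $\mathcal D_{\mathcal F}$ and $\mathcal D^*_{\mathcal F}$

By definition, $\mathcal D_{\mathcal F}$ is the dual cone of $\mathcal D^*_{\mathcal F}$. The next lemma is from [11], and we include its proof.

**Lemma 1** *If $\mathcal F$ is nonempty, then QCQP, LCoP and LCoD have the same optimal value $v\in[-\infty,+\infty)$. If $v$ is finite, then LCoD attains it.*

*Proof* Let $v$ be the value of QCQP. A real number $\sigma$ is feasible for LCoD exactly when $\sigma\le v$, which proves the claims on LCoD. For every such $\sigma$ and every $U$ feasible for LCoP, we have $M_0\bullet U-\sigma=(M_0-\sigma e_1e_1^T)\bullet U\ge0$. So the value of LCoP is at least $v$. The feasible matrices $\hat w\hat w^T$, $w\in\mathcal F$, show that it is at most $v$. □

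### 2.2 Two Rank-One Decompositions

**Lemma 2** *Let $Q\in\mathcal S^d$ and $W\in\mathbb R^{d\times r}$ satisfy $Q\bullet WW^T\ge0$. Then $WW^T$ is a finite sum of matrices $zz^T$ with $z\in\operatorname{range}(W)$ and $z^TQz\ge0$.*

*Proof* Multiplying $W$ on the right by an orthogonal matrix changes neither $WW^T$ nor the range of $W$. So we may assume that $W^TQW$ is diagonal. For $\xi\in\{-1,1\}^r$, put $z_\xi=2^{-r/2}W\xi$. Then $z_\xi^TQz_\xi=2^{-r}\operatorname{tr}(W^TQW)\ge0$. Since $\sum_\xi\xi\xi^T=2^rI$, we have $\sum_\xi z_\xi z_\xi^T=WW^T$. □

The next lemma is the main step.

**Lemma 3** *Let $Q\in\mathcal S^d$ and $b,c\in\mathbb R^d$. Suppose that $U\in\mathcal S^d_+$ satisfies*

$$
Q\bullet U\ge0,\qquad b^TUc\ge0,\qquad (Ub)^TQ(Ub)\ge0,\qquad (Uc)^TQ(Uc)\ge0 .
$$

*Then $U$ is a finite sum of matrices $zz^T$ with $z^TQz\ge0$, $b^Tz\ge0$ and $c^Tz\ge0$.*

*Proof* Since $z$ may be replaced by $-z$, it suffices to obtain $z^TQz\ge0$ and

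$$
(b^Tz)(c^Tz)\ge0. \tag{1}
$$

Write $U=VV^T$, where $V$ has at least two columns. If $V^Tb=0$ or $V^Tc=0$, then (1) holds on the range of $V$, and Lemma 2 finishes the proof.

Otherwise, let $\beta=\|V^Tb\|>0$ and $\gamma=\|V^Tc\|>0$. The angle $\varphi$ between $V^Tb$ and $V^Tc$ lies in $[0,\pi/2]$, because their inner product is $b^TUc\ge0$. After multiplying $V$ on the right by an orthogonal matrix, we may assume that

$$
V^Tb=\beta\,(1,0,0,\dots,0)^T,\qquad V^Tc=\gamma\,(\cos\varphi,\sin\varphi,0,\dots,0)^T .
$$

Write $V=[v_1\ \ v_2\ \ Y]$, where $Y$ may have no columns. Then

$$
Y^Tb=Y^Tc=0,\qquad Ub=\beta v_1,\qquad Uc=\gamma(v_1\cos\varphi+v_2\sin\varphi). \tag{2}
$$

For $s\in[0,1]$, put $\theta=s(\pi/2-\varphi)$ and define

$$
\begin{aligned}
u_1&=v_1\cos\theta-v_2\sin\theta, &\qquad W_1(s)&=[\,u_1\ \ \ \sqrt{s}\,Y\,],\\
u_2&=v_1\sin\theta+v_2\cos\theta, &\qquad W_2(s)&=[\,u_2\ \ \ \sqrt{1-s}\,Y\,].
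\end{aligned}
$$

Since $u_1u_1^T+u_2u_2^T=v_1v_1^T+v_2v_2^T$, we have

$$
U=W_1(s)W_1(s)^T+W_2(s)W_2(s)^T. \tag{3}
$$

As $0\le\theta\le\theta+\varphi\le\pi/2$, the four numbers

$$
b^Tu_1=\beta\cos\theta,\quad c^Tu_1=\gamma\cos(\theta+\varphi),\quad b^Tu_2=\beta\sin\theta,\quad c^Tu_2=\gamma\sin(\theta+\varphi)
$$

are nonnegative. A vector in the range of $W_i(s)$ has the form $z=\tau u_i+Y\eta$, so $(b^Tz)(c^Tz)=\tau^2(b^Tu_i)(c^Tu_i)$. Hence (1) holds on the ranges of $W_1(s)$ and $W_2(s)$, for every $s$.

It remains to choose $s$. The functions $f_i(s)=Q\bullet W_i(s)W_i(s)^T$ are continuous. By (2), $W_1(0)=[\,Ub/\beta\ \ \ 0\,]$ and $W_2(1)=[\,Uc/\gamma\ \ \ 0\,]$. The hypotheses and (3) therefore give

$$
f_1(0)\ge0,\qquad f_2(1)\ge0,\qquad f_1(s)+f_2(s)=Q\bullet U\ge0 .
$$

Thus the closed sets $\{s\mid f_1(s)\ge0\}$ and $\{s\mid f_2(s)\ge0\}$ are nonempty and cover $[0,1]$. Since $[0,1]$ is connected, they have a common point $s$. Applying Lemma 2 to $W_1(s)$ and $W_2(s)$ in (3) gives the required decomposition. □

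*Remark 1* The proof of Lemma 2 only needs $m$ sign vectors with $\sum\xi\xi^T=mI$, together with the scaling $m^{-1/2}$. The columns formed by the first $r$ rows of a Sylvester–Hadamard matrix of order $m$, with $r\le m<2r$, are such vectors. Hence $4d$ terms suffice in Lemma 3.

## 3 QCQP with One Second-Order Cone Constraint

Allowing $a_5=+\infty$ lets us treat the two domains together. Let $d=1+n_1+n_2$. Following [7], put

$$
a\triangleq\begin{bmatrix}a_1\\a_2\\a_3\end{bmatrix},\qquad C_1\triangleq[\,0\ \ I_{n_1}\ \ 0\,],\qquad C_2\triangleq[\,a\ \ C_1^T\,],\qquad C_3\triangleq aa^T-C_1^TC_1 .
$$

The two linear constraints are encoded by

$$
b\triangleq a-a_4e_1,\qquad
c\triangleq\begin{cases}e_1,& a_5=+\infty,\\ a_5e_1-a,& a_5<+\infty.\end{cases}
$$

When $0\le a_4<a_5$, *both $a$ and $e_1$ are nonnegative combinations of $b$ and $c$.* For $a_5=+\infty$ we have $a=b+a_4c$ and $e_1=c$. For finite $a_5$ we have

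$$
a=\frac{a_5b+a_4c}{a_5-a_4},\qquad e_1=\frac{b+c}{a_5-a_4}. \tag{4}
$$

Define the convex cones

$$
\mathcal H\triangleq\{z\in\mathbb R^d\mid \|C_1z\|\le a^Tz,\ b^Tz\ge0,\ c^Tz\ge0\},
$$

$$
\mathcal K\triangleq\left\{U\in\mathcal S^d_+\ \middle|\ \begin{array}{ll}C_3\bullet U\ge0,& \|C_1Ub\|\le a^TUb,\\ b^TUc\ge0,& \|C_1Uc\|\le a^TUc\end{array}\right\}.
$$

Finally, let $\mathcal G$ be the convex cone of all matrices

$$
M=S+\lambda_1C_3+\lambda_2(bc^T+cb^T)+(b\psi_1^TC_2^T+C_2\psi_1b^T)+(c\psi_2^TC_2^T+C_2\psi_2c^T) \tag{5}
$$

with $S\in\mathcal S^d_+$, $\lambda_1,\lambda_2\ge0$ and $\psi_1,\psi_2\in\mathcal{SOC}(n_1)$.

**Theorem 1** *Let $0\le a_4<a_5\le+\infty$, and suppose that*

$$
\mathcal F=\{(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}\mid \|x\|\le\ell(x,y),\ a_4\le\ell(x,y)\le a_5\}
$$

*is nonempty. Then the following statements hold.*

(i) *$\mathcal D^*_{\mathcal F}=\mathcal K$, and every $U\in\mathcal K$ is a finite sum of matrices $zz^T$ with $z\in\mathcal H$.*

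(ii) *$\mathcal D_{\mathcal F}=\operatorname{cl}\mathcal G$. If there is a point $(\bar x,\bar y)$ with $\|\bar x\|<\ell(\bar x,\bar y)$ and $a_4<\ell(\bar x,\bar y)<a_5$, then $\mathcal D_{\mathcal F}=\mathcal G$.*

(iii) *QCQP has the same optimal value as $\inf\{M_0\bullet U\mid U_{11}=1,\ U\in\mathcal K\}$. If a point as in (ii) exists, this value also equals*

$$
\sup\ \{\sigma\mid M_0-\sigma e_1e_1^T\in\mathcal G\},
$$

*and the supremum is attained whenever it is finite.*

*Proof* (i) Note that $w\in\mathcal F$ if and only if $\hat w\in\mathcal H$. If $z\in\mathcal H$, then $zz^T\in\mathcal K$, because $zz^Tb$ and $zz^Tc$ are nonnegative multiples of $z$, $z^TC_3z\ge0$ and $(b^Tz)(c^Tz)\ge0$. Since $\mathcal K$ is a closed convex cone, $\mathcal D^*_{\mathcal F}\subseteq\mathcal K$.

Conversely, let $U\in\mathcal K$. Squaring the two norm constraints gives $(Ub)^TC_3(Ub)\ge0$ and $(Uc)^TC_3(Uc)\ge0$. By Lemma 3 with $Q=C_3$, the matrix $U$ is a finite sum of matrices $zz^T$ with

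$$
\|C_1z\|^2\le(a^Tz)^2,\qquad b^Tz\ge0,\qquad c^Tz\ge0 .
$$

Since $a$ and $e_1$ are nonnegative combinations of $b$ and $c$, each such $z$ has $a^Tz\ge0$ and $e_1^Tz\ge0$. In particular, $z\in\mathcal H$.

Fix $w_0\in\mathcal F$. For $\varepsilon>0$, the vector $z+\varepsilon\hat w_0$ lies in $\mathcal H$ and has a positive first entry. It is therefore a positive multiple of $\hat w$ for some $w\in\mathcal F$. Letting $\varepsilon\to0$ gives $zz^T\in\mathcal D^*_{\mathcal F}$. Hence $U\in\mathcal D^*_{\mathcal F}$.

(ii) For $M$ as in (5) and $U\in\mathcal S^d$,

$$
M\bullet U=S\bullet U+\lambda_1\,C_3\bullet U+2\lambda_2\,b^TUc+2\psi_1^T(C_2^TUb)+2\psi_2^T(C_2^TUc). \tag{6}
$$

The norm constraints of $\mathcal K$ say that $C_2^TUb$ and $C_2^TUc$ lie in $\mathcal{SOC}(n_1)$. So (6) and self-duality give $\mathcal G^*=\mathcal K$. By (i), $\mathcal D_{\mathcal F}=\mathcal K^*=\mathcal G^{**}=\operatorname{cl}\mathcal G$.

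Now let $(\bar x,\bar y)$ be as in the statement. Put $\bar z=(1,\bar x^T,\bar y^T)^T$ and $\bar U=\bar z\bar z^T+\varepsilon I$. For small $\varepsilon>0$, the matrix $\bar U$ is positive definite and satisfies the four inequalities of $\mathcal K$ strictly. Thus each of the five multipliers in (6) is paired with an interior point of its cone, and there is a $\delta>0$ such that

$$
M\bullet\bar U\ge\delta\,(\|S\|+\lambda_1+\lambda_2+\|\psi_1\|+\|\psi_2\|)
$$

for every representation (5). A convergent sequence in $\mathcal G$ therefore has bounded multipliers. Passing to a subsequence along which they converge shows that the limit lies in $\mathcal G$. Hence $\mathcal G$ is closed.

(iii) This follows from (i), (ii) and Lemma 1. □

*Remark 2* For $a_5=+\infty$, Theorem 1 gives Theorem 1 of [7], with the same cones. For finite $a_5$, our $c$ is the vector $\bar b$ of [7, Theorem 2]. The description of $\mathcal D^*_{\mathcal F}$ given there also lists $e_1^TUb\ge0$ and $e_1^TUc\ge0$. By (4), these follow from $U\in\mathcal S^d_+$ and $b^TUc\ge0$, so that description equals $\mathcal K$.

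Likewise, (4) shows that $e_1b^T+be_1^T$ and $e_1c^T+ce_1^T$ lie in $\mathcal G$. Adding nonnegative multiples of them to (5) does not change $\mathcal G$.

*Remark 3* The formulas for $\mathcal D_{\mathcal F}$ in [7, Theorem 2], and problem (12) of that paper, contain the two redundant terms just mentioned but omit $\lambda_2(bc^T+cb^T)$. This term is needed. Take $\mathcal F=\{(x,y)\in\mathbb R^2\mid |x|\le y,\ 1\le y\le2\}$, which is strictly feasible. Then $b=(-1,0,1)^T$ and $c=(2,0,-1)^T$. Let

$$
U=\begin{bmatrix}1&0&1\\0&0&0\\1&0&2\end{bmatrix}\in\mathcal S^3_+,\qquad\text{so that}\qquad Ub=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad Uc=\begin{bmatrix}1\\0\\0\end{bmatrix}.
$$

We have $C_3\bullet U=2$, $e_1^TUb=0$ and $e_1^TUc=1$, and both norm constraints hold. So $U$ has a nonnegative inner product with every element of the printed cone and of its closure.

On the other hand, $M_0=\frac12(bc^T+cb^T)$ represents $(y-1)(2-y)$ and belongs to $\mathcal D_{\mathcal F}$, while $M_0\bullet U=b^TUc=-1$. For this objective, QCQP has value $0$ and the printed dual has value at most $-1$. By Remark 2, restoring the missing term turns the printed formulas into those of Theorem 1.

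The description becomes shorter when $a_4=0$, as observed in [7].

**Corollary 1** *Under the assumptions of Theorem 1, suppose that $a_4=0$. Then*

$$
\mathcal D^*_{\mathcal F}=\{U\in\mathcal S^d_+\mid C_3\bullet U\ge0,\ \|C_1Uc\|\le a^TUc\},
$$

*and statements (ii) and (iii) remain true with $\lambda_2=0$ and $\psi_1=0$ in (5).*

*Proof* Here $b=a$. Let $U$ satisfy the displayed constraints. Then $b^TUc=a^TUc\ge0$. The Cauchy–Schwarz inequality, applied to each row of $C_1$, gives

$$
\|C_1Ua\|^2\le(a^TUa)\operatorname{tr}(C_1UC_1^T)\le(a^TUa)^2 .
$$

So the two omitted constraints of $\mathcal K$ are redundant. The proofs of (ii) and (iii) apply unchanged to the shorter list. □

*Remark 4* An optimal solution of QCQP can be read off from any optimal solution $U$ of LCoP, extreme or not. Let $v$ be the optimal value, and write $U=\sum_kz_kz_k^T$ as in (i). The numbers $z_k^T(M_0-ve_1e_1^T)z_k$ are nonnegative and sum to zero, so all of them vanish. Since $U_{11}=1$, some $z_k$ has a positive first entry. Dividing it by that entry gives $\hat w$ with $w$ optimal for QCQP.

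## 4 Concluding Remarks

The exact representations of [7], with one dual term restored, follow from a single decomposition lemma. The form of the domain enters only through the fact that $a$ and $e_1$ are nonnegative combinations of $b$ and $c$.

The same fact holds for a nonempty set $\{x\mid\|x\|\le1,\ l\le h^Tx\le u\}$ with $l<u$, on taking $a=e_1$, $b=(-l,h^T)^T$ and $c=(u,-h^T)^T$. The proof of Theorem 1(i) therefore also gives the representation of Burer and Anstreicher [5] for a ball with two parallel cuts. Since Lemma 3 holds for every symmetric $Q$, it may be useful for other quadratic constraints as well.
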